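# One-Pass Kernel Two-Sample Testing with a Finite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum mean discrepancy (MMD) is a standard measure of the difference between two distributions. It is an average over pairs of examples, so a one-pass algorithm that works with kernel values has to keep a buffer of past examples. For arbitrary bounded kernels, existing guarantees reach the optimal accuracy $n^{-1/2}$ only when the buffer is proportional to the stream length $n$. We determine the required buffer size up to a logarithmic factor. Our algorithm handles a low-rank part of the kernel through running means and uses stored pairs only for the remainder. With $s$ stored examples its error is $O(n^{-1/2}+n^{-1/4}s^{-1/2})$, so $\sqrt n$ examples suffice. Conversely, every test needs $\Omega(\sqrt{n/\ln n})$ examples, even with an adaptive buffer and unlimited side memory. If the kernel eigenvalues decay as $j^{-\alpha}$, the required size is $\widetilde\Theta(n^{1/(2\alpha)})$ for stream-aware buffers and $\Theta(n^{\alpha/(3\alpha-1)})$ for stream-oblivious ones such as reservoir sampling.

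**Keywords:** two-sample testing, maximum mean discrepancy, one-pass learning, finite buffer, low-rank approximation

## 1. Introduction

MMD (Gretton et al., 2012) is widely used to decide whether two samples come from the same distribution. It requires only a kernel, and therefore applies to strings and graphs as readily as to vectors. Its usual estimator averages the kernel over all pairs of $n$ examples and has error $O(n^{-1/2})$, which is minimax optimal (Tolstikhin et al., 2016; Cribeiro-Ramallo et al., 2026).

This work concerns data that arrive in a stream and are read once. A kernel can be evaluated only on examples that are still in memory, so the algorithm must choose which ones to keep. We ask how many it has to keep in order to retain the optimal accuracy.

Earlier methods give partial answers. The linear-time statistic of Gretton et al. (2012) stores $O(1)$ examples and resolves discrepancies of order $n^{-1/4}$. Block statistics (Zaremba et al., 2013) improve this to $(ns)^{-1/4}$ with $s$ stored examples, and thus need $s$ of order $n$ to be optimal (Domingo-Enrich et al., 2023). Nyström methods (Chatalic et al., 2022, 2023, 2025) and thinning (Shetty et al., 2022; Domingo-Enrich et al., 2023; Carrell et al., 2025) store fewer examples under conditions on the spectrum or the tails. Explicit approximations of the kernel (Choi and Kim, 2024; Choi et al., 2026) need kernels of a special form and access to the coordinates of the data. To our knowledge, it has remained open whether a sublinear buffer suffices for every bounded kernel, and no lower bound on the buffer was known.

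A second question is whether it helps to look at the data when deciding what to keep. In their study of online learning with pairwise losses, Kar et al. (2013) analyzed *stream-oblivious* policies, including the reservoir sampling used by Zhao et al. (2011), and left *stream-aware* policies open. We compare the two kinds of policy for estimation and testing.

Our starting point is an idea of Gao et al. (2013). They removed the buffer from AUC optimization by noting that, for the square loss, a sum over all pairs is a function of a few running statistics, and they handled high dimensions by low-rank approximation. A general kernel has no finite set of such statistics, but any low-rank part of it does. We compute that part from running means over the whole stream, and estimate the remainder from the pairs that meet in the buffer. The resulting error term $n^{-1/4}s^{-1/2}$ is the *product* of the errors of the linear-time and Nyström estimators. We prove that this is optimal up to a logarithmic factor. We also prove that, under spectral decay, stream-aware buffers can be polynomially smaller than any stream-oblivious buffer.

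Section 2 fixes the model. Section 3 develops the OPMMD (One-Pass MMD) approach, Section 4 states the upper and lower bounds, and Section 5 proves them. Section 6 concludes with open questions.

## 2. Preliminaries

Let $k$ be a measurable positive semi-definite kernel on a space $\mathcal X$, with $k(x,x)\le1$ and feature map $\phi$ into a separable Hilbert space. The examples $(x_1,y_1),\dots,(x_n,y_n)$ are i.i.d. Each label is uniform on $\{+1,-1\}$, and $x$ has distribution $P_+$ or $P_-$ according to its label. We call $(k,P_+,P_-)$ an *instance*, and a *null instance* if $P_+=P_-$. Define

$$
\mu=\mathbb E[y\phi(x)],\qquad \Delta=\|\mu\|=\tfrac12\mathrm{MMD}(P_+,P_-),\qquad C=\mathbb E[\phi(x)\otimes\phi(x)],
$$

where $(f\otimes g)v=\langle g,v\rangle f$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $C$ sum to at most one. For $\alpha\ge1$, let $\mathcal F_\alpha$ be the class of instances with $\lambda_j\le j^{-\alpha}$ for all $j$. Notice that $\mathcal F_1$ contains every instance.

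As in Cesa-Bianchi et al. (2015), algorithms access the points $x_t$ only through kernel values.

**Definition 1.** An *$s$-buffer algorithm* starts with $B_0=\emptyset$. At step $t$ it observes $y_t$ and $k(x_t,x_i)$ for all $i\in B_{t-1}\cup\{t\}$. It then chooses $B_t\subseteq B_{t-1}\cup\{t\}$ with $|B_t|\le s$. It may randomize and may remember all its observations. It is *stream-oblivious* if the sets $B_t$ depend only on its internal randomness.

Let $\varepsilon^*$ be the infimum of all $\varepsilon$ for which some $s$-buffer estimator satisfies $\Pr[|\widehat\Delta-\Delta|>\varepsilon]\le1/5$ throughout $\mathcal F_\alpha$. Let $\rho^*$ be the infimum of all $\rho$ for which some $s$-buffer test separates, within $\mathcal F_\alpha$, null instances from those with $\Delta\ge\rho$, with both error probabilities at most $1/5$. Rejecting when $\widehat\Delta>\varepsilon$ shows that $\rho^*\le2\varepsilon^*$. The same relation holds for the stream-oblivious versions $\rho^*_{\rm obl}$ and $\varepsilon^*_{\rm obl}$.

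We assume $n\ge21$ and $2\le s\le n/2$, and write $b=\lfloor s/2\rfloor$. The indicator function is $\mathbb I[\cdot]$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$.

## 3. The OPMMD Approach

For two independent examples we have $\Delta^2=\mathbb E[yy'k(x,x')]$. Suppose that the first $m\le n/2$ examples have supplied *landmarks* $z_1,\dots,z_\ell$, with $\ell\le b$, and an $\ell\times\ell$ matrix $W$. Write $\kappa(x)=(k(z_i,x))_{i\le\ell}$, and split the kernel as

$$
k(x,x')=\kappa(x)^\top W\kappa(x')+\langle\phi(x),A\phi(x')\rangle,
\qquad A=I-\sum_{i,j}W_{ij}\,\phi(z_i)\otimes\phi(z_j). \tag{1}
$$

The signed average of the first term over all pairs drawn from two groups of examples depends only on the two group means of $y\kappa(x)$. These means take $2\ell$ numbers, however long the stream is. The second term is averaged within short blocks. Algorithm 1 gives the details.

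---

**Algorithm 1: The OPMMD Algorithm**

**Input:** the stream length $n$, the buffer size $s$, and $m\le n/2$.

**Initialization:** Read $m$ examples to obtain the landmarks and $W$. Set $J=\lfloor(n-m)/(2b)\rfloor$, $\bar u=\bar v=0$ and $\bar e=0$.

1. For $j=1,\dots,J$:
   - Read and store the next $b$ examples, indexed by $I_j$. Compute $u_j=b^{-1}\sum_{i\in I_j}y_i\kappa(x_i)$.
   - Read the next $b$ examples, indexed by $I'_j$, without storing them. Accumulate $v_j=b^{-1}\sum_{t\in I'_j}y_t\kappa(x_t)$ and $e_j=b^{-2}\sum_{i\in I_j,\,t\in I'_j}y_iy_tk(x_i,x_t)$.
   - Add $u_j/J$ to $\bar u$, add $v_j/J$ to $\bar v$, and add $(e_j-u_j^\top Wv_j)/J$ to $\bar e$. Discard the examples in $I_j$.
2. Set $\widehat\theta=\bar u^\top W\bar v+\bar e$ and return $\widehat\Delta=\sqrt{\max(\widehat\theta,0)}$.

---

At most $\ell+b\le s$ examples are stored at any time.

Our basic choice of landmarks is the *Kaczmarz rule*. Set $m=b$, draw $\ell$ uniformly from $\{0,\dots,b-1\}$, and let $z_i=x_i$. Take $W=(I+L)^{-1}$, where $L$ is the strictly lower triangular part of the Gram matrix of the landmarks. This corresponds to one sweep of a relaxed Kaczmarz (1937) iteration. The product $Wv$ is obtained by forward substitution, recomputing the entries of $L$ when needed. This costs $O(s^2)$ operations per block and requires only $O(s)$ stored numbers.

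**Dealing with Decaying Spectra.** When the eigenvalues decay, many examples are almost spanned by earlier ones, and we prefer not to spend landmarks on them. The *pivoting rule* starts with no landmarks. For $t=1,\dots,m$, as long as there are fewer than $b$ landmarks, it adds $x_t$ with probability

$$
k(x_t,x_t)-\kappa(x_t)^\top K^{-1}\kappa(x_t), \tag{2}
$$

where $K$ is the Gram matrix of the current landmarks. Expression (2) is the squared distance from $\phi(x_t)$ to their span, so it lies in $[0,1]$ and $K$ stays invertible. Finally we set $W=K^{-1}$, which takes $O(s^2)$ numbers. This rule is randomly pivoted Cholesky (Chen et al., 2025), implemented by rejection sampling as in Epperly and Moreno (2023).

With $m=\lfloor n/2\rfloor$ the pivoting rule is stream-aware. With $m=b$ we can keep all of the first $b$ examples, whether or not they become landmarks, and the algorithm is then stream-oblivious.

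**Remark.** Treating a low-rank part exactly and sampling the remainder is familiar from trace estimation (Meyer et al., 2021). Low-rank plus block-diagonal approximations are used for Gaussian processes (Quiñonero-Candela and Rasmussen, 2005). Pairing two disjoint halves of the data follows Shekhar et al. (2022). Our contribution is to show that these devices give the optimal use of a buffer.

## 4. Main Theoretical Result

We begin with a guarantee that makes no assumption on the instance. Its proof is given in Section 5.1.

**Theorem 1.** *Algorithm 1 with the Kaczmarz rule satisfies*

$$
\mathbb E(\widehat\Delta-\Delta)^2\le\frac{64}{n}+\frac{17}{s\sqrt n}.
$$

*It is stream-oblivious, stores at most $s$ examples and $O(s)$ numbers, and uses $O(s)$ kernel evaluations and arithmetic operations per example on average.*

Thus $s=\lceil\sqrt n\rceil$ gives the minimax rate for every bounded kernel, in any dimension.

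To describe the effect of the spectrum, we use a population version of the information gain (Srinivas et al., 2010).

**Definition 2.** For $\tau\ge1$, let $\Gamma(\tau)=1+\sum_j\ln(1+\tau\lambda_j)$.

**Theorem 2.** *For every integer $1\le\tau\le m$ and every $\varepsilon>0$, Algorithm 1 with the pivoting rule satisfies*

$$
\Pr\big[|\widehat\Delta-\Delta|>\varepsilon\big]\le\mathbb I[\tau>b]\,\frac{\Gamma(\tau)}b+\frac1{\varepsilon^2}\left(\frac{64}n+8\sqrt{\frac{\Gamma(\tau)}{nb\tau^2}}\right).
$$

The proof is given in Section 5.2. The algorithm does not need to know $\tau$ or the spectrum. Taking $m=\lfloor n/2\rfloor$ and $\tau=\lceil\sqrt n\rceil$ shows that a buffer of size $O(\Gamma(\sqrt n))$ attains the minimax rate. The landmarks therefore have to capture the spectrum only down to level $1/\sqrt n$, whereas Nyström guarantees go down to level $1/n$.

We now turn to lower bounds. Say that an algorithm *confuses* a null instance with an alternative if its rejection probability on the alternative exceeds that on the null by at most $1/3$. Such an algorithm cannot have both error probabilities at most $1/5$.

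**Theorem 3.** *Let $0<a\le1$.*

*(i) Let $d=\lceil64s\ln n\rceil$. There are a null instance and an alternative that every $s$-buffer algorithm confuses. Both have $\operatorname{rank}C\le d+1$ and $\|C\|\le a/d$, and the alternative has*

$$
\Delta\ge\frac{\sqrt a}{13}\,(nsd)^{-1/4}.
$$

*(ii) Let $r$ be an integer with $4\ln n\le r\le s$. There are a null instance and an alternative that every stream-oblivious $s$-buffer algorithm confuses. Both have $\operatorname{rank}C\le17r$ and $\|C\|\le a/s$, and the alternative has*

$$
\Delta\ge\frac{\sqrt a}{100}\left(\frac r{ns^3}\right)^{1/4}.
$$

The proof is given in Section 5.3. The null hypothesis here is exact equality of the two distributions, and there is no restriction on computation or side memory. Combining the three theorems gives the minimax rates, as shown in Section 5.4.

**Theorem 4.** *For every $\alpha\ge1$,*

$$
n^{-1/2}+\frac{n^{-1/4}s^{-\alpha/2}}{(\ln n)^{(2\alpha-1)/4}}\;\lesssim\;\rho^*\;\le\;2\varepsilon^*\;\lesssim\;n^{-1/2}+n^{-1/4}s^{-\alpha/2}.
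$$

*If $s\ge(5\ln n)^\alpha$, then also*

$$
\rho^*_{\rm obl}\asymp\varepsilon^*_{\rm obl}\asymp n^{-1/2}+n^{-1/4}s^{-(3\alpha-1)/(4\alpha)}.
$$

Table 1 lists the buffer sizes at which the rate becomes $n^{-1/2}$. For comparison, it gives the numbers of landmarks in the Nyström guarantees for uniform and leverage-score sampling (Chatalic et al., 2022, 2023), without logarithmic factors.

**Table 1:** Buffer size for accuracy $O(n^{-1/2})$. The notation $\widetilde\Theta$ hides a factor of at most $\ln n$.

| Instances | Buffer policy | Nyström guarantee | Necessary and sufficient |
|---|---|---|---|
| all | stream-oblivious | $n$ | $\Theta(\sqrt n)$ |
| all | stream-aware | $n$ | $\widetilde\Theta(\sqrt n)$ |
| $\mathcal F_\alpha$ | stream-oblivious | $n^{\alpha/(2\alpha-1)}$ | $\Theta(n^{\alpha/(3\alpha-1)})$ |
| $\mathcal F_\alpha$ | stream-aware | $n^{1/\alpha}$ | $\widetilde\Theta(n^{1/(2\alpha)})$ |

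In the worst case, stream awareness saves at most a factor $\sqrt{\ln n}$. For every $\alpha>1$ it saves a polynomial factor. As $\alpha$ grows, the stream-aware exponent tends to zero, while sliding windows, reservoir sampling and all other oblivious policies continue to need $\Omega(n^{1/3})$ examples.

**Remark.** Theorems 1 and 2 use only that the vectors $y_t\phi(x_t)$ are i.i.d., lie in the unit ball and have computable inner products. They therefore apply to other discrepancies that are norms of means. For independence testing, group the observations two at a time and use $\frac14(\phi_1(x)-\phi_1(x'))\otimes(\phi_2(w)-\phi_2(w'))$. Its mean is half the cross-covariance operator of $x$ and $w$.

## 5. Proofs

This section proves the four theorems in order.

### 5.1 Proof of Theorem 1

For an operator $A$, let

$$
h(A)=\mathbb E\langle\phi(x),A\phi(x')\rangle^2=\operatorname{tr}(CACA^*),
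$$

where $x$ and $x'$ are independent. The following lemma applies to both landmark rules.

**Lemma 1.** *If the operator in Eq. (1) has $\|A\|\le1$, then, conditionally on the initialization,*

$$
\mathbb E(\widehat\Delta-\Delta)^2\le\frac{64}n+2\sqrt{\frac{8h(A)}{nb}}.
$$

**Proof.** Let $N=Jb$. Since $(n-m)/(2b)\ge1$, we have $N\ge(n-m)/4\ge n/8$.

Write $\mu+\xi_j$ and $\mu+\zeta_j$ for the averages of $y_t\phi(x_t)$ over $I_j$ and $I'_j$. The $2J$ vectors $\xi_j,\zeta_j$ are centered, mutually independent, and independent of $A$. Each has covariance $\Sigma/b$, where $\Sigma=C-\mu\otimes\mu\preceq C$. Let $\bar\xi$ and $\bar\zeta$ be their averages over $j$. By Eq. (1),

$$
\widehat\theta=\langle\mu+\bar\xi,(I-A)(\mu+\bar\zeta)\rangle+\frac1J\sum_j\langle\mu+\xi_j,A(\mu+\zeta_j)\rangle.
$$

The operator $A$ cancels from the constant and linear terms. Hence $\widehat\theta=\Delta^2+\Delta U+V$, where

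$$
U=\langle\mu/\Delta,\bar\xi+\bar\zeta\rangle,\qquad V=\langle\bar\xi,(I-A)\bar\zeta\rangle+\frac1J\sum_j\langle\xi_j,A\zeta_j\rangle,
$$

and $U=0$ if $\Delta=0$.

Since $\mathbb E\|\bar\xi\|^2$ and $\mathbb E\|\bar\zeta\|^2$ are at most $1/N$, we have $\mathbb EU^2\le2/N$, and the first term of $V$ has second moment at most $4/N^2$. The second term of $V$ is an average of $J$ independent centered variables. Each has second moment $\operatorname{tr}(\Sigma A\Sigma A^*)/b^2\le h(A)/b^2$. Therefore

$$
\mathbb E|V|\le\frac2N+\sqrt{\frac{h(A)}{Nb}}.
$$

Put $\theta'=\max(\Delta^2+\Delta U,0)$. Then $|\sqrt{\theta'}-\Delta|\le|U|$ and $|\widehat\Delta-\sqrt{\theta'}|\le\sqrt{|V|}$. It follows that

$$
\mathbb E(\widehat\Delta-\Delta)^2\le2\mathbb EU^2+2\mathbb E|V|\le\frac8N+2\sqrt{\frac{h(A)}{Nb}},
$$

and $N\ge n/8$ completes the proof. ∎

**Proof of Theorem 1.** Write $\phi_t=\phi(x_t)$. Define $A_0=I$ and $A_t=(I-\phi_t\otimes\phi_t)A_{t-1}$. For any vector $f$, we have $A_\ell f=f-\sum_{i\le\ell}w_i\phi_i$, where

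$$
w_i=\langle\phi_i,A_{i-1}f\rangle=\langle\phi_i,f\rangle-\sum_{j<i}k(x_i,x_j)w_j.
$$

Thus $w=(I+L)^{-1}(\langle\phi_i,f\rangle)_{i\le\ell}$, and the operator in Eq. (1) is $A_\ell$. Since $\|\phi_t\|\le1$,

$$
\|A_tf\|^2\le\|A_{t-1}f\|^2-\langle\phi_t,A_{t-1}f\rangle^2.
$$

In particular, $\|A_\ell\|\le1$. Take $f=\phi(x')$ for an independent $x'$, sum over $t\le b$, and take expectations. This gives $\sum_{t=0}^{b-1}\mathbb Eh(A_t)\le1$, and so $\mathbb Eh(A_\ell)\le1/b$.

The error bound follows from Lemma 1, Jensen's inequality and $b\ge s/3$. The resource bounds were shown in Section 3. ∎

### 5.2 Proof of Theorem 2

We first analyze the pivoting rule without its limit of $b$ landmarks. After $t$ steps, let $\ell_t$ be the number of landmarks, and let $Q_t$ be the projection onto the orthogonal complement of their span. Eq. (3) below is the analogue of the expected-residual identity of Chen et al. (2025).

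**Lemma 2.** *For every integer $\tau\ge1$, we have $\mathbb E\ell_\tau\le\Gamma(\tau)$ and $\mathbb Eh(Q_\tau)\le2\Gamma(\tau)/\tau^2$.*

**Proof.** Let $f=Q_t\phi(x_{t+1})$. With probability $\|f\|^2$, the next step subtracts $f\otimes f/\|f\|^2$ from $Q_t$. Conditionally on the first $t$ steps, we therefore have

$$
\mathbb E_tQ_{t+1}=Q_t-Q_tCQ_t,\qquad\mathbb E_t[\ell_{t+1}-\ell_t]=\operatorname{tr}(CQ_t). \tag{3}
$$

We show by induction that $\mathbb EQ_t\preceq(I+tC)^{-1}$. This is clear for $t=0$. For an orthogonal projection $Q$ and any vectors $v,w$,

$$
\langle v,(Q-QCQ)v\rangle\le\langle v-Cw,Q(v-Cw)\rangle+\langle w,Cw\rangle,
$$

because the right side minus the left side equals $\|C^{1/2}(w-Qv)\|^2+\|QCw\|^2$. Fix $v$ and take $w=(I+(t+1)C)^{-1}v$, so that $v-Cw=(I+tC)w$. By Eq. (3) and the induction hypothesis,

$$
\mathbb E\langle v,Q_{t+1}v\rangle\le\langle w,(I+tC)w\rangle+\langle w,Cw\rangle=\langle v,(I+(t+1)C)^{-1}v\rangle.
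$$

This completes the induction.

Let $c_t=\mathbb E\operatorname{tr}(CQ_t)$. Comparing a sum with an integral, we obtain

$$
\mathbb E\ell_\tau=\sum_{t=0}^{\tau-1}c_t\le\sum_j\sum_{t=0}^{\tau-1}\frac{\lambda_j}{1+t\lambda_j}\le\sum_j\big(\lambda_j+\ln(1+\tau\lambda_j)\big)\le\Gamma(\tau).
$$

Eq. (3) also gives $\mathbb Eh(Q_t)=c_t-c_{t+1}$. Moreover, $h(Q_t)=\|Q_tCQ_t\|_{\rm HS}^2$ is non-increasing in $t$, because the ranges of the projections are nested. Therefore

$$
\frac{\tau^2}2\,\mathbb Eh(Q_\tau)\le\sum_{t=0}^{\tau-1}(t+1)(c_t-c_{t+1})=\sum_{t=0}^{\tau-1}c_t-\tau c_\tau\le\Gamma(\tau).
$$

This proves the second claim. ∎

**Proof of Theorem 2.** Run the rule with and without the limit, on the same examples and random coins. Let $E$ be the event $\ell_\tau\le b$. It is certain if $\tau\le b$. Otherwise, Markov's inequality and Lemma 2 give $\Pr[E^c]\le\Gamma(\tau)/b$.

On $E$ the two runs agree through step $\tau$. The final operator $A$ is then an orthogonal projection whose range lies in that of $Q_\tau$, so $h(A)\le h(Q_\tau)$. The event $E$ is determined by the initialization. Lemmas 1 and 2 and Jensen's inequality thus give

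$$
\mathbb E\big[(\widehat\Delta-\Delta)^2\,\mathbb I[E]\big]\le\frac{64}n+8\sqrt{\frac{\Gamma(\tau)}{nb\tau^2}}.
$$

Another application of Markov's inequality proves the theorem. ∎

### 5.3 Proof of Theorem 3

We hide the label in one short coordinate, next to Gaussian noise whose dimension exceeds what the buffer can span. By rotation invariance, the law of each new observation depends on the past only through the Gram matrix of the buffer. Conditioning arguments of this kind underlie the Bartlett decomposition and the query lower bounds of Braverman et al. (2020).

We first bound the information gained in one step. Let $\mathbf 1$ denote the all-one vector.

**Lemma 3.** *Let $d\ge16$, $0\le r\le d/4$, $\delta>0$ and $g\sim\mathcal N(0,I_d/d)$. Let $G$ be an $r\times r$ matrix with $M:=G-\delta\mathbf 1\mathbf 1^\top\succeq I/4$. For $c\in\{0,\delta\}$, fix $r$ vectors in $\mathbb R^d\times\{\sqrt c\}$ with Gram matrix $G$. Let $\mathcal L_c$ be the joint law of their inner products $v\in\mathbb R^r$ with $(g,\sqrt c)$ and of $w=\|g\|^2+c$. Then $\mathcal L_c$ depends on the fixed vectors only through $G$, and*

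$$
\mathrm{KL}(\mathcal L_\delta\,\|\,\mathcal L_0)\le(4r+5)\,d\delta^2.
$$

**Proof.** Put $q=\mathbf 1^\top M^{-1}\mathbf 1\le4r\le d$ and $\nu=d-r$. We change variables from $(v,w)$ to $(v,S)$, where $S=d(w-v^\top G^{-1}v)$. Thus $S/d$ is the squared distance from the new vector to the span of the fixed ones.

For $c=0$, the variables $v\sim\mathcal N(0,G/d)$ and $S\sim\chi^2_\nu$ are independent.

For $c=\delta$, the first $d$ coordinates of the fixed vectors have Gram matrix $M$. Their inner products with $g$ form a vector $v_0\sim\mathcal N(0,M/d)$, and $v=v_0+\delta\mathbf 1$. The squared distance from $g$ to their span is $X/d$, where $X\sim\chi^2_\nu$ is independent of $v_0$. Let

$$
\eta=1-\mathbf 1^\top M^{-1}v_0\sim\mathcal N(1,q/d).
$$

Writing the coefficients of a linear combination of the fixed vectors as $M^{-1}v_0+z$, we obtain

$$
S=X+d\min_z\big\{z^\top Mz+\delta(\eta-\mathbf 1^\top z)^2\big\}=X+\frac{d\delta\eta^2}{1+\delta q}. \tag{4}
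$$

This describes both laws in terms of $G$.

We have $\mathbf 1^\top G^{-1}\mathbf 1=q/(1+\delta q)$ and $\det G=(1+\delta q)\det M$. The divergence between the two laws of $v$ is therefore

$$
\frac12\left(\ln(1+\delta q)-\frac{\delta q}{1+\delta q}+\frac{d\delta^2q}{1+\delta q}\right)\le\frac{\delta^2q^2+d\delta^2q}2\le4rd\delta^2. \tag{5}
$$

For a fixed shift $\omega\ge0$, the chi-square density gives

$$
\mathrm{KL}(X+\omega\,\|\,X)=\frac\omega2-\frac{\nu-2}2\,\mathbb E\ln\Big(1+\frac\omega X\Big)\le\frac{\omega^2}{4(\nu-4)}.
$$

Here we used $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, together with $\mathbb EX^{-1}=1/(\nu-2)$ and $\mathbb EX^{-2}=1/((\nu-2)(\nu-4))$.

Now $\nu-4\ge d/2$ and $\mathbb E\eta^4=1+6q/d+3q^2/d^2\le10$. By Eq. (4), the expected conditional divergence of $S$ given $v$ is at most $5d\delta^2$. Adding Eq. (5) proves the lemma. ∎

We also need a bound of Davidson and Szarek (2001, Theorem II.13): for $r\le d$, the smallest singular value of an $r\times d$ standard Gaussian matrix is below $\sqrt d-\sqrt r-t$ with probability at most $e^{-t^2/2}$. Taking $t=\sqrt d/4$ shows that the Gram matrix $M$ of at most $d/16$ independent $\mathcal N(0,I_d/d)$ vectors satisfies

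$$
\Pr[M\not\succeq I/4]\le e^{-d/32}. \tag{6}
$$

**Proof of Theorem 3.** Both parts use the same construction. Let $p\in(0,1]$, let $r\ge1$ and $d$ be integers with $16r\le d\le100pnr$, and set

$$
\delta=\frac1{10\sqrt{pnrd}}\le\frac1d.
$$

Draw independently a uniform label $y$, a variable $\beta\sim\mathrm{Bernoulli}(p)$ and $g\sim\mathcal N(0,I_d/d)$. Define

$$
x=\beta y\,(g,\sqrt c)\in\mathbb R^{d+1},\qquad\phi(x)=\frac{\sqrt a}2\,x\,\mathbb I[\|x\|\le2],
$$

with $c=0$ for the null and $c=\delta$ for the alternative. Call an example *active* if $\beta=1$.

For $c=0$, the symmetry of $g$ gives $P_+=P_-$. In both cases $k(x,x)\le1$ and $C\preceq\frac{ap}4\operatorname{diag}(I_d/d,\delta)$. Under the alternative, $\Pr[\|g\|^2+\delta\le4]\ge1/2$ by Markov's inequality, so the last coordinate of $\mu$ is at least $p\sqrt{a\delta}/4$. In summary,

$$
\operatorname{rank}C\le d+1,\qquad\|C\|\le\frac{ap}{4d},\qquad\Delta_{\rm alt}\ge\frac{\sqrt a}{4\sqrt{10}}\left(\frac{p^3}{nrd}\right)^{1/4}. \tag{7}
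$$

It suffices to prove confusion for each value of the algorithm's internal randomness, so fix that value. At step $t$, reveal $y_t$, $\beta_t$ and $\langle y_tx_t,y_ix_i\rangle$ for all $i\in B_{t-1}\cup\{t\}$. This enlarged transcript determines everything the algorithm observes. It also determines the Gram matrix $G_t$ of the vectors $y_ix_i$ of the active examples in $B_{t-1}$, since each of them has been in the buffer continuously since its arrival.

Call step $t$ *regular* if $B_{t-1}$ contains at most $r$ active examples and $G_t-\delta\mathbf 1\mathbf 1^\top\succeq I/4$. Regularity is determined by the earlier transcript. Under both hypotheses, stop just before the first irregular step.

At a regular step, $(y_t,\beta_t)$ has the same law under both hypotheses. If $\beta_t=0$, all new inner products vanish. If $\beta_t=1$, Lemma 3 applies, because $g_t$ is independent of the past. By the chain rule, the divergence of the stopped transcript under the alternative from that under the null is at most

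$$
9pnrd\delta^2=0.09.
$$

Pinsker's inequality bounds their total variation distance by $0.22$. Let $\gamma$ be the probability, under the alternative, that some step is irregular. Applying this bound to the event that all steps are regular and the algorithm rejects gives

$$
\Pr\nolimits_{\rm alt}[\text{reject}]\le\Pr\nolimits_{\rm null}[\text{reject}]+0.22+\gamma.
$$

It remains to choose the parameters so that $\gamma\le0.1$.

For part (i), take $p=1$, $r=s$ and $d=\lceil64s\ln n\rceil$, which satisfy $16r\le d\le100pnr$. Under the alternative, $G_t-\delta\mathbf 1\mathbf 1^\top$ is the Gram matrix of at most $s$ of the vectors $g_1,\dots,g_n$. The property $M\succeq I/4$ passes to principal submatrices. Eq. (6) and a union bound over all sets of $s$ indices therefore give

$$
\gamma\le n^se^{-d/32}\le n^{-s}<0.1.
$$

The stated bounds follow from Eq. (7).

For part (ii), take $p=r/(6s)$ and $d=16r$. Since $pn\ge r/3$, we have $d\le100pnr$. The sets $B_t$ are now fixed, so the number of active examples in each is binomial with mean at most $r/6$. Such a variable is at least $r$ with probability at most $2^{-r}$ (Mitzenmacher and Upfal, 2005, Theorem 4.4). Applying Eq. (6) conditionally on the variables $\beta_t$, and summing over the $n$ steps, gives

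$$
\gamma\le n\,(2^{-r}+e^{-r/2})\le2/n<0.1.
$$

Finally, $p/(4d)\le1/s$ and $p^3/(rd)=r/(3456s^3)$, so Eq. (7) gives the stated bounds. ∎

**Remark.** The separation bound in part (i), with $a=1$, also holds for the Gaussian kernel $\exp(-\|x-x'\|^2/2)$ on $\mathbb R^{d+1}$. Indeed, the enlarged transcript determines all distances within the buffer. The function $f(x)=x_{d+1}e^{-\|x\|^2/2}$ has unit norm in the Gaussian RKHS, so Jensen's inequality gives $\Delta\ge\mathbb E[yf(x)]\ge\sqrt\delta/e$.

### 5.4 Proof of Theorem 4

There is a constant $c_\alpha$ such that $\Gamma(\tau)\le c_\alpha\tau^{1/\alpha}$ throughout $\mathcal F_\alpha$. For $\alpha=1$, this follows from $\Gamma(\tau)\le1+\tau$. For $\alpha>1$, it follows from

$$
\sum_j\ln(1+\tau j^{-\alpha})\le\tau^{1/\alpha}\int_0^\infty\ln(1+t^{-\alpha})\,dt.
$$

For the general upper bound, use the pivoting rule with $m=\lfloor n/2\rfloor$, and let $\tau_0=\lfloor(b/(10c_\alpha))^\alpha\rfloor$. If $\tau_0\ge1$, take $\tau=\min(\tau_0,m)$. Then $\Gamma(\tau)\le b/10$ and $\tau\gtrsim\min(s^\alpha,n)$. Theorem 2 bounds the failure probability by

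$$
\frac1{10}+\frac1{\varepsilon^2}\left(\frac{64}n+\frac3{\tau\sqrt n}\right).
$$

This is at most $1/5$ for some $\varepsilon\lesssim n^{-1/2}+n^{-1/4}s^{-\alpha/2}$. If $\tau_0=0$, then $s$ is bounded in terms of $\alpha$, and Theorem 1 with Markov's inequality gives the same conclusion.

For the stream-oblivious upper bound, take $m=\tau=b$ in Theorem 2. This gives

$$
\varepsilon^*_{\rm obl}\lesssim n^{-1/2}+\left(\frac{\Gamma(b)}{nb^3}\right)^{1/4}\lesssim n^{-1/2}+n^{-1/4}s^{-(3\alpha-1)/(4\alpha)}.
$$

For the lower bounds, we treat the two terms separately. First let $\mathcal X=\{+1,-1\}$, $k(x,x')=xx'$ and $\Pr[x=y\mid y]=(1+\Delta)/2$. This instance belongs to every $\mathcal F_\alpha$. The divergence of the whole sample from the null sample is at most $n\Delta^2$. By Pinsker's inequality, every algorithm confuses $\Delta=0$ with $\Delta=0.3/\sqrt n$.

Next apply Theorem 3(i) with $a=d(d+1)^{-\alpha}$. Both instances belong to $\mathcal F_\alpha$, and hence

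$$
\rho^*\gtrsim d^{(1-2\alpha)/4}(ns)^{-1/4}\asymp n^{-1/4}s^{-\alpha/2}(\ln n)^{-(2\alpha-1)/4}.
$$

Finally, suppose $s\ge(5\ln n)^\alpha$. Apply Theorem 3(ii) with $r=\lfloor s^{1/\alpha}\rfloor\ge4\ln n$ and $a=17^{-\alpha}$. Since $a/s\le(17r)^{-\alpha}$, both instances belong to $\mathcal F_\alpha$. Therefore $\rho^*_{\rm obl}\gtrsim n^{-1/4}s^{-(3\alpha-1)/(4\alpha)}$, which completes the proof. ∎

## 6. Conclusion

We have studied how many examples a one-pass algorithm must keep in order to estimate or test a kernel discrepancy. OPMMD uses running means for a low-rank part of the kernel and short blocks for the remainder. It attains the minimax rate for every bounded kernel with $\sqrt n$ stored examples, and with fewer when the spectrum decays. The resulting buffer sizes are optimal up to constants for stream-oblivious policies. For stream-aware policies, a gap of at most a factor $\ln n$ remains. It comes from a union bound over possible buffers, and we do not know whether an algorithm can exploit it.

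The lower bounds concern access through kernel values and do not cover algorithms that can evaluate an explicit feature map. It would be interesting to find the required buffer when several passes are allowed, and for statistics that involve three or more examples at a time.
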